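# Second-Order Multidimensional ICA: A Least-Squares Proof of the Small-Error Performance Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lahat, Cardoso and Messer obtained the asymptotic error covariance and mean square error (MSE) of a second-order method for separating independent, piecewise stationary, multidimensional components. They showed that it attains the Cramér–Rao bound asymptotically for Gaussian data. We give a short proof of their result. In a suitable Euclidean norm, the contrast function is locally a least-squares criterion, the sample cross-covariances are white noise, and the Gaussian Fisher information per sample is the squared norm itself. The formulas then follow from linear regression. We assume independent samples, a unique joint block diagonalization, and fourth moments that are bounded on average. The covariance and MSE formulas hold with remainder $O(T^{-2})$ in the sample size $T$, conditionally on a small-error event of probability $1-O(1/T)$. No conditioning is needed for sources with uniformly bounded densities and uniformly bounded moments of each order.

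**Index Terms**—Blind source separation, Cramér–Rao bound, joint block diagonalization, least squares, multidimensional independent component analysis.

## I. INTRODUCTION

Multidimensional independent component analysis (ICA) [2] starts from observations

$$x(t)=As(t)=\sum_{i=1}^n x_i(t),\qquad 1\le t\le T,\tag{1}$$

where $A$ is an unknown invertible real $m\times m$ matrix. The components $x_i(t)$ are independent and lie in complementary subspaces of known dimensions $m_i$. Recovering them amounts to estimating the oblique projectors onto these subspaces. If the covariances change with time, this can be done by joint block diagonalization (JBD) of sample covariance matrices.

The Gaussian likelihood approach to this problem was developed for $m_i=1$ by Pham and Cardoso [3]. For arbitrary dimensions, its performance was determined by Lahat, Cardoso and Messer [1], after a preliminary report [4]. Related analyses treat separation by subspace decomposition [5], several linked mixtures [6], [7], and a different joint diagonalization estimator [8]. The invertibility of the information matrix is postulated in [1]. Its link with the uniqueness of JBD was established in [9]; see also [10, Theorem 2.5].

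The proof in [1] derives estimating equations, rewrites them with projectors and pseudoinverses, and linearizes them. It then computes the covariance of their gradient terms separately, and reduces the resulting product of three matrices to one pseudoinverse.

In this paper, these steps are replaced by one expansion of the Kullback–Leibler divergence. The contrast takes the form $\frac12\|N+L\Theta\|^2$ up to cubic terms, with $N$ white. The curvature, the gradient covariance and the Fisher information are therefore all multiples of $L^*L$, and only this operator has to be computed. The result is proved under assumptions (A1)–(A3) below, in the small-error regime of [1]. No lemma of [1] is used.

The ingredients have precedents. The asymptotic equivalence of Gaussian likelihood and weighted least squares for covariance models goes back to Browne [11]. Tichavský and Yeredor [12] use optimally weighted least squares for one-dimensional components. The multiplicative parametrization is that of [13]. The validity of Gaussian formulas for independent non-Gaussian factors is familiar from factor analysis [14]. Our contribution is to assemble these ideas into a short and complete proof for the multidimensional model.

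Section II sets up the model, and Section III states and proves the theorem. The remaining parts justify steps that [1] takes for granted. Section IV treats invertibility and consistency, Appendix A the expectation of the remainders, and Appendix B the contribution of large errors.

We write $\top$ for transposition, $\sharp$ for the Moore–Penrose pseudoinverse, $\|\cdot\|$ for the Frobenius norm and $\operatorname{vec}$ for column stacking. Thus $\operatorname{vec}(XYZ)=(Z^\top\otimes X)\operatorname{vec}Y$. Blocks refer to the pattern $(m_1,\dots,m_n)$, and $\operatorname{bdiag}M$ is the block-diagonal part of $M$. We call $M$ *off-diagonal* if $\operatorname{bdiag}M=0$. The symbol $O_k$ denotes a smooth remainder of order at least $k$ in the small variables, and $K$ denotes constants independent of $T$.

## II. MODEL AND CONTRAST FUNCTION

### A. Components and Projectors

Partition $A=[A_1,\dots,A_n]$ and $s(t)$ so that $x_i(t)=A_is_i(t)$. An invertible factor can be moved between $A_i$ and $s_i(t)$, so we take $A_i^\top A_i=I$ without loss of generality. Let $J_i$ be the coordinate projector onto the $i$th block. The oblique and orthogonal projectors onto the $i$th subspace are

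$$P_i=AJ_iA^{-1},\qquad \Pi_i=A_iA_i^\top ,$$

and $x_i(t)=P_ix(t)$.

### B. Piecewise Stationary Model

The time indices are divided into domains $\mathcal D_1,\dots,\mathcal D_Q$ of sizes $n_q=w_qT$. The weights $w_q>0$ stay fixed as $T\to\infty$. For a sequence $M=(M^{(q)})_{q\le Q}$, put $\langle M\rangle=\sum_qw_qM^{(q)}$. Operations on sequences act on each $q$ separately. We assume the following.

- **(A1)** The vectors $s_i(t)$ are independent over all $i$ and $t$. They have zero mean and fixed positive-definite covariances $R_i^{(q)}$ for $t\in\mathcal D_q$.
- **(A2)** $T^{-1}\sum_t\mathbb E|s(t)|^4=O(1)$.
- **(A3)** The JBD is unique. That is, let $R^{(q)}$ be block diagonal with blocks $R_i^{(q)}$. If $W$ is invertible and all $WR^{(q)}W^\top$ are block diagonal, then the matrices $W^{-1}J_iW$ are the $J_i$ in some order.

These assumptions are those of [1]. In particular, (A2) is equivalent to the sample covariances having variance $O(1/T)$, which is used in [1, Appendix C].

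The covariances of the components and of the observations are $R_{X_i}=A_iR_iA_i^\top$ and $R_X=\sum_iR_{X_i}$. A bar denotes a sample covariance over a domain. For example, $\bar R^{(q)}=n_q^{-1}\sum_{t\in\mathcal D_q}s(t)s(t)^\top$ and $\bar R_{X_iX_j}=A_i\bar R_{ij}A_j^\top$. We put

$$\Delta=\bar R-R,\qquad N=\Delta-\operatorname{bdiag}\Delta .$$

### C. Contrast Function

The Kullback–Leibler divergence between centered Gaussian laws is

$$D(S,S')=\tfrac12\left(\operatorname{tr}(SS'^{-1})-\log\det(SS'^{-1})-m\right).$$

Write a candidate de-mixing matrix as $WA^{-1}$. The contrast [1, (16)] and the associated projectors are

$$c(W,\Delta)=\langle D(Y,\operatorname{bdiag}Y)\rangle,\quad Y=W(R+\Delta)W^\top,\qquad P_i(W)=AW^{-1}J_iWA^{-1}.\tag{2}$$

Neither changes when $W$ is multiplied on the left by an invertible block-diagonal matrix. The estimates are $\hat P_i=P_i(\hat W)$ and $\hat x_i(t)=\hat P_ix(t)$, where $\hat W$ is a global minimizer of $c$. Components of equal dimension are labeled so as to minimize $\sum_i\|\hat P_i-P_i\|^2$.

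Finally, on sequences of symmetric matrices we use the Euclidean norm

$$\|M\|_R^2=\tfrac12\left\langle\|R^{-1/2}MR^{-1/2}\|^2\right\rangle .\tag{3}$$

In this norm, block-diagonal and off-diagonal sequences are orthogonal.

## III. ERROR ANALYSIS

Following [1], define

$$\delta P_i=\hat P_i-P_i,\qquad \mathcal E_{ij}=\delta P_i\,\Pi_j,\qquad \mathrm{MSE}_i=\frac1{\sigma_i^2T}\,\mathbb E\sum_t|\hat x_i(t)-x_i(t)|^2,$$

where $\sigma_i^2=\operatorname{tr}\langle R_{X_i}\rangle$. For $i\ne j$, put

$$\epsilon_{ij}=\begin{bmatrix}\operatorname{vec}\mathcal E_{ij}\\ \operatorname{vec}(\mathcal E_{ji}^\top)\end{bmatrix},\quad 
g_{ij}=\begin{bmatrix}\operatorname{vec}\langle R_{X_i}^\sharp\bar R_{X_iX_j}\rangle\\ \operatorname{vec}\langle \bar R_{X_iX_j}R_{X_j}^\sharp\rangle\end{bmatrix},\quad 
F_{ij}=\begin{bmatrix}H_{ij}&\Pi_j\otimes\Pi_i\\ \Pi_j\otimes\Pi_i&\tilde H_{ij}\end{bmatrix},$$

$$H_{ij}=\langle R_{X_j}\otimes R_{X_i}^\sharp\rangle,\qquad \tilde H_{ij}=\langle R_{X_j}^\sharp\otimes R_{X_i}\rangle,\qquad \Gamma_{ij}=(H_{ij}-\tilde H_{ij}^\sharp)^\sharp .$$

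Let $M_{ij}$ be the matrix of the linear map $(\operatorname{vec}X,\operatorname{vec}Y)\mapsto\operatorname{vec}(XP_j-Y^\top P_i)$, and let $\Sigma_i=\sum_{j\ne i}M_{ij}F_{ij}^\sharp M_{ij}^\top$.

**Theorem.** *Assume (A1)–(A3). For every sufficiently small fixed $r>0$, the small-error event $\mathcal G=\{\|\Delta\|_R\le r\}$ has probability $1-O(1/T)$, and on it the $\hat P_i$ exist and are unique. In 1)–3), expectations are conditional on $\mathcal G$.*

1) *For $i\ne j$, $\epsilon_{ij}=-F_{ij}^\sharp g_{ij}$ up to a remainder of root mean square $O(1/T)$. The bias of $\hat P_i$ is $O(1/T)$.*

2) *Errors $\epsilon_{ij}$ belonging to different unordered pairs have cross-covariance $O(T^{-2})$, and*

$$\operatorname{Cov}(\epsilon_{ij})=\frac1TF_{ij}^\sharp+O(T^{-2}),\qquad \operatorname{Cov}(\operatorname{vec}\delta P_i)=\frac1T\Sigma_i+O(T^{-2}).\tag{4}$$

*The first block row of $F_{ij}^\sharp$ is $[\,\Gamma_{ij},\ -\Gamma_{ij}\tilde H_{ij}^\sharp\,]$.*

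3) *Up to $O(T^{-2})$,*

$$\mathrm{MSE}_i=\frac{\operatorname{tr}\{(\langle R_X\rangle\otimes I)\Sigma_i\}}{T\sigma_i^2}
=\frac1{T\sigma_i^2}\sum_{j\ne i}\operatorname{tr}\left\{(\langle R_{X_j}\rangle\otimes I)\Gamma_{ij}+(\langle R_{X_i}\rangle\otimes I)\Gamma_{ji}\right\}.\tag{5}$$

4) *For Gaussian sources, $TF_{ij}$ is the Fisher information matrix for the parameter whose error is $\epsilon_{ij}$. The leading terms in (4) are the Cramér–Rao bounds, with the source covariances unknown.*

5) *Suppose that the $s(t)$ have bounded densities and bounded moments of each order, uniformly in $t$ and $T$. Then 1)–3) also hold without conditioning.*

Parts 1)–3) are (36), (37), (41)–(43) and (47) of [1]. Our $F_{ij}$ is the matrix $\mathcal H_\Pi$ of that paper, with the coordinates of $\mathcal E_{ji}$ transposed. In our copy of [1], (42) lacks the inner pseudoinverse and (43) lacks the minus sign. The expressions above agree with (76) and (78) there.

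The event $\mathcal G$ gives a precise meaning to the small-error regime of [1]. Some such convention is necessary: for discrete sources, the sample covariances are singular with positive probability, and the contrast is then undefined. Part 5) covers all the distributions simulated in [1].

### A. Reduction to Least Squares

With $X=S'^{-1/2}(S-S')S'^{-1/2}$, we have

$$D(S,S')=\tfrac12\left(\operatorname{tr}X-\log\det(I+X)\right)=\tfrac14\|X\|^2+O_3 .$$

Consequently,

$$\langle D(R+M,R+M')\rangle=\tfrac12\|M-M'\|_R^2+O_3 .\tag{6}$$

After left multiplication by $(\operatorname{bdiag}W)^{-1}$, any $W$ near $I$ has the form $I+\Theta$ with $\Theta$ off-diagonal. Define the off-diagonal sequence

$$L\Theta=\Theta R+R\Theta^\top .$$

In (2), $Y-\operatorname{bdiag}Y=N+L\Theta+O_2$. Hence (6) gives

$$c(I+\Theta,\Delta)=\tfrac12\|N+L\Theta\|_R^2+O_3 .\tag{7}$$

The noise $N$ in this least-squares criterion is white. Indeed, let $u(t)=(R^{(q)})^{-1/2}s(t)$ for $t\in\mathcal D_q$. By (3), orthonormal coordinates $N_k$ of $N$ are given by

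$$\frac{\sqrt{w_q}}{n_q}\sum_{t\in\mathcal D_q}u_\alpha(t)u_\beta(t),$$

where $q\le Q$ and the scalar indices $\alpha<\beta$ lie in different blocks. For two such index pairs, (A1) gives

$$\mathbb E[u_\alpha u_\beta u_{\alpha'}u_{\beta'}]=\delta_{\alpha\alpha'}\delta_{\beta\beta'}.$$

To see this, note that if the two pairs involve the same two blocks, the expectation factors. Otherwise some block occurs exactly once, and the expectation vanishes. Different times are independent and $w_q/n_q=1/T$. Therefore, for any source distribution,

$$\mathbb EN_k=0,\qquad \mathbb E[N_kN_l]=\delta_{kl}/T .\tag{8}$$

### B. Influence Function

Let $L^*$ be the adjoint of $L$, with the Frobenius norm on $\Theta$ and the norm (3) on $L\Theta$. By (A3), $L^*L$ is invertible (Section IV-A). The gradient of (7) in $\Theta$ is $L^*(N+L\Theta)+O_2$. By the implicit function theorem, for small $\Delta$ there is a unique stationary point in a fixed neighborhood of $0$. It depends smoothly on $\Delta$, and

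$$\hat\Theta(\Delta)=-(L^*L)^{-1}L^*N+O_2 .\tag{9}$$

For small $r$, this point gives the global minimizer on $\mathcal G$ (Section IV-B).

If $N=0$, then $c(I,\Delta)=0$ is already minimal, so $\hat\Theta=0$. Now let $f(\Theta)$ be any smooth vector function with $f(0)=0$ and Jacobian $\dot f$ at $0$. Integrating the derivative of $f\circ\hat\Theta$ along the segment from $\Delta-N$ to $\Delta$ gives the exact representation

$$f(\hat\Theta)=\Phi(\Delta)N,\qquad \Phi\text{ smooth},\qquad \Phi(0)=-\dot f(L^*L)^{-1}L^* .\tag{10}$$

Write $\mathbb E_{\mathcal G}$ for expectation conditional on $\mathcal G$. Property A.1 in Appendix A states that (8) is stable under smooth weights $a$:

$$\mathbb E_{\mathcal G}N_k=O(1/T),\qquad \mathbb E_{\mathcal G}[a(\Delta)N_kN_l]=a(0)\delta_{kl}/T+O(T^{-2}).\tag{11}$$

Apply (11) entry by entry to (10). The remainder $(\Phi(\Delta)-\Phi(0))N$ has mean square $O(T^{-2})$, and so $f(\hat\Theta)$ has mean $O(1/T)$. Moreover, $\Phi(0)\Phi(0)^*=\dot f(L^*L)^{-1}\dot f^\top$. Thus, for every smooth scalar function $b$,

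$$\mathbb E_{\mathcal G}\left[b(\Delta)f(\hat\Theta)f(\hat\Theta)^\top\right]=\frac{b(0)}T\,\dot f(L^*L)^{-1}\dot f^\top+O(T^{-2}).\tag{12}$$

With $b=1$, the right-hand side is also the covariance of $f(\hat\Theta)$. Parts 1)–3) now follow by choosing $f$ and $b$.

### C. Error Covariance for the Projectors

The inner product of $L\Theta$ and $N$ is

$$\tfrac12\left\langle\operatorname{tr}\{R^{-1}(\Theta R+R\Theta^\top)R^{-1}N\}\right\rangle=\operatorname{tr}\{\Theta^\top\langle R^{-1}N\rangle\}.$$

Hence

$$L^*N=\langle R^{-1}N\rangle,\qquad L^*L\Theta=\langle R^{-1}\Theta R\rangle+\Theta^\top .\tag{13}$$

Thus $L^*L$ acts separately on each pair $\{i,j\}$. Let $\theta_{ij}$ stack $\operatorname{vec}\Theta_{ij}$ and $\operatorname{vec}(\Theta_{ji}^\top)$. In these coordinates, the matrix of $L^*L$ is

$$F_{ij}^0=\begin{bmatrix}\langle R_j\otimes R_i^{-1}\rangle&I\\ I&\langle R_j^{-1}\otimes R_i\rangle\end{bmatrix}.\tag{14}$$

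From (2), $P_i(I+\Theta)-P_i=A(J_i\Theta-\Theta J_i)A^{-1}+O_2$. For $i\ne j$, this gives $\mathcal E_{ij}=A_i\hat\Theta_{ij}A_j^\top+O_2$, that is,

$$\epsilon_{ij}=U\hat\theta_{ij}+O_2,\qquad U=I_2\otimes A_j\otimes A_i .\tag{15}$$

For any $V$ with orthonormal columns and any invertible $M$, we have $(VMV^\top)^\sharp=VM^{-1}V^\top$. Applying this with $V=A_i$, $V=A_j$ and then $V=U$ gives

$$F_{ij}=UF_{ij}^0U^\top,\qquad F_{ij}^\sharp=U(F_{ij}^0)^{-1}U^\top .$$

By (13), $g_{ij}$ is $U$ times the corresponding coordinates of $L^*N$. Now (10) gives part 1). Taking for $f$ the stack of the $\epsilon_{ij}$ in (12) gives the first formula in (4) and the assertion about different pairs.

The first block row of the inverse of $\left[\begin{smallmatrix}X&I\\I&Y\end{smallmatrix}\right]$ is $(X-Y^{-1})^{-1}[\,I,\ -Y^{-1}]$. Applied to (14), this yields the stated row of $F_{ij}^\sharp$.

Finally, $\sum_j\delta P_j=0$ implies $\mathcal E_{ii}=-\sum_{j\ne i}\mathcal E_{ji}$. Since $\sum_j\Pi_jP_j=I$,

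$$\delta P_i=\sum_j\mathcal E_{ij}P_j=\sum_{j\ne i}(\mathcal E_{ij}P_j-\mathcal E_{ji}P_i).$$

Thus $\operatorname{vec}\delta P_i=\sum_{j\ne i}M_{ij}\epsilon_{ij}$, which completes part 2).

### D. Mean Square Error

Since $\hat x_i(t)-x_i(t)=\delta P_i\,x(t)$,

$$\sigma_i^2\,\mathrm{MSE}_i=\mathbb E_{\mathcal G}\operatorname{tr}\{\delta P_i\,A\langle R+\Delta\rangle A^\top\delta P_i^\top\}.$$

Take for $b$ in (12) the entries of $A\langle R+\Delta\rangle A^\top$. This matrix can then be replaced by $\langle R_X\rangle$ at a cost of $O(T^{-2})$, which gives the first expression in (5). The second follows from part 2) and the identities

$$\delta P_i\langle R_X\rangle\delta P_i^\top=\sum_j\mathcal E_{ij}\langle R_{X_j}\rangle\mathcal E_{ij}^\top,\qquad \mathcal E_{ii}=-\sum_{j\ne i}\mathcal E_{ji}.$$

This proves part 3). At this step, [1] assumes that $\hat P_i$ is independent of the total observed power. That assumption is not needed here.

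### E. Fisher Information and Cramér–Rao Bound

Every Gaussian model near the true one has mixing matrix $A(I+\Theta)^{-1}$ and source covariances $R+V$, with $\Theta$ off-diagonal and $V$ block diagonal. In that model, $A^{-1}x(t)$ has covariances $R+V-L\Theta+O_2$. By (6) and orthogonality, the divergence between the true and perturbed laws of the whole sample is

$$\frac T2\left(\|L\Theta\|_R^2+\|V\|_R^2\right)+O_3 .$$

The Fisher information is the Hessian of this divergence. It therefore equals $TL^*L$ for $\Theta$, with no coupling to the nuisance parameter $V$. The isometry (15) carries its block $TF_{ij}^0$ to $TF_{ij}$.

By the Cramér–Rao inequality, every locally unbiased estimator of $f(\Theta)$ has covariance at least $T^{-1}\dot f(L^*L)^{-1}\dot f^\top$. This is the leading term of (12) with $b=1$, which proves part 4). Part 5) is proved in Appendix B. $\square$

In particular, for Gaussian data, (5) is a lower bound on $\sigma_i^{-2}\operatorname{tr}\{(\langle R_X\rangle\otimes I)\operatorname{Cov}(\operatorname{vec}\tilde P_i)\}$ for every locally unbiased estimator $\tilde P_i$. This is the sense in which the MSE is minimal.

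## IV. IDENTIFIABILITY

We now prove the two consequences of (A3) used in Section III-B.

### A. Invertibility

Suppose that $\Theta$ is off-diagonal and $L\Theta=0$. Then $e^{\tau\Theta}Re^{\tau\Theta^\top}$ has zero derivative in $\tau$, so it equals $R$. By (A3), the continuous function $\tau\mapsto e^{-\tau\Theta}J_ie^{\tau\Theta}$ takes finitely many values, and is therefore constant. Differentiating at $0$ shows that $\Theta$ commutes with every $J_i$. Hence $\Theta$ is block diagonal, and so $\Theta=0$. Thus $L$ is injective and $L^*L$ is invertible.

The conclusion is known from [9]. The view of undetectable directions as tangents to a stabilizer group is also used in [15].

### B. The Global Minimizer

By the invariance of (2), we may take each row block $W_i$ of $W$ to have orthonormal rows. All such matrices, including the singular ones, form a compact set. When the $\bar R^{(q)}$ are positive definite,

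$$e^{-c(W,\Delta)}=|\det W|\prod_q\left(\frac{\det\bar R^{(q)}}{\prod_i\det(W_i\bar R^{(q)}W_i^\top)}\right)^{w_q/2}.\tag{16}$$

The right-hand side is jointly continuous in $(W,\Delta)$ and vanishes exactly at singular $W$. It therefore attains its maximum at an invertible $W$. As $\Delta\to0$, its maximizers can accumulate only at maximizers for $\Delta=0$.

The latter are the exact block diagonalizers of $R$. By (A3), they are block diagonal after exchanging row blocks of equal size. So for small $\Delta$, every minimizer $\hat W$, suitably labeled, has $(\operatorname{bdiag}\hat W)^{-1}\hat W$ close to $I$. This matrix is stationary, and hence equals $I+\hat\Theta(\Delta)$. Since the true projectors are distinct, this labeling is the one chosen in Section II-C.

## V. CONCLUSION

Under (A1)–(A3), the small-error analysis of [1] reduces to the least-squares expansion (7) and the whiteness identity (8). The second uses independence and covariances only, which explains why the leading terms do not depend on the source distributions. The expansion (6) gives both the contrast and the Gaussian information, which explains why the Cramér–Rao bound is attained asymptotically.

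## APPENDIX A: EXPECTATIONS WITH A SMOOTH WEIGHT

*Property A.1:* Assume (A1) and (A2), and let $a$ be smooth near the closed ball $\|\Delta\|_R\le r$. Then $\Pr(\mathcal G^c)=O(1/T)$ and (11) holds.

*Proof:* We remove samples one at a time, a device familiar from Stein's method [16]. Norms of sequences are those of (3).

Write $\Delta=T^{-1}\sum_td_t$. For $t\in\mathcal D_q$, the sequence $d_t$ has $q$th member $(s(t)s(t)^\top-R^{(q)})/w_q$, and its other members vanish. Let $\nu_t$ be its off-diagonal part. The $d_t$ are independent and centered, and

$$\|\nu_t\|\le\|d_t\|\le K(1+|s(t)|^2),\qquad \|\nu_t\|^2\le K\sum_{i\ne j}|s_i(t)|^2|s_j(t)|^2 .$$

Independence of the blocks gives $\mathbb E\|\nu_t\|^2\le K$ and

$$\mu_t:=\mathbb E\|d_t\|^2+\mathbb E\left[\|\nu_t\|^2\|d_t\|\right]\le K\left(1+\mathbb E|s(t)|^4\right).$$

By (A2), $\sum_t\mu_t=O(T)$, so $\mathbb E\|\Delta\|^2=O(1/T)$. Chebyshev's inequality bounds $\Pr(\mathcal G^c)$. The first assertion of (11) follows from

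$$|\mathbb E[N_k1_{\mathcal G}]|=|\mathbb E[N_k1_{\mathcal G^c}]|\le\mathbb E\|\Delta\|^2/r .$$

For the second, suppose first that $a$ is defined everywhere and has bounded first and second derivatives. Expand

$$\mathbb E[a(\Delta)N_kN_l]=T^{-2}\sum_{t,u}\mathbb E[a(\Delta)\nu_{t,k}\nu_{u,l}].$$

Let $\Delta_t$ and $\Delta_{tu}$ denote $\Delta$ with the indicated summands removed.

For $t\ne u$, replace $a(\Delta)$ by $a(\Delta)-a(\Delta_t)-a(\Delta_u)+a(\Delta_{tu})$. The expectation is unchanged, because each added term leaves an independent centered factor. This second difference has absolute value at most $K\|d_t\|\|d_u\|/T^2$. The terms with $t\ne u$ therefore contribute at most $KT^{-4}(\sum_t\mu_t)^2=O(T^{-2})$.

For $t=u$, replace $a(\Delta)$ by $a(\Delta_t)$, at a total cost of at most $KT^{-3}\sum_t\mu_t=O(T^{-2})$. The factor $a(\Delta_t)$ is independent of $\nu_t$. By Taylor's formula, its mean is $a(0)+O(1/T)$, uniformly in $t$. Summing and using (8), we obtain

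$$\mathbb E[a(\Delta)N_kN_l]=a(0)\delta_{kl}/T+O(T^{-2}).\tag{17}$$

For general $a$, choose a smooth $\chi$ supported in the ball, with $0\le\chi\le1$ and $\chi(0)=1$. Then $|a1_{\mathcal G}-a\chi|\le K(1-\chi)$. Applied to $1-\chi$, (17) gives $\mathbb E[(1-\chi)\|N\|^2]=O(T^{-2})$. We may thus replace $a1_{\mathcal G}$ by $a\chi$, to which (17) also applies. Dividing by $\Pr(\mathcal G)=1-O(1/T)$ gives (11). $\square$

## APPENDIX B: REMOVING THE CONDITIONING

Assume the hypotheses of part 5). For large $T$, the sample covariances are almost surely positive definite, so minimizers exist by Section IV-B. Take any measurable choice of them.

Outside $\mathcal G$, every quantity averaged in parts 1)–3) is bounded by $K(1+\sum_i\|\hat P_i\|^2)\|\Delta\|_R^4$. Expanding the eighth power of a sum of independent centered terms gives $\mathbb E\|\Delta\|_R^8=O(T^{-4})$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $O(T^{-2})$ provided that $\mathbb E\|\hat P_i\|^4=O(1)$. Since $\Pr(\mathcal G)=1-O(1/T)$, it suffices to prove this moment bound.

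Let $\kappa$ be the largest condition number of the $\bar R^{(q)}$. The product over $q$ in (16) lies between $\kappa^{-m/2}$ and $\kappa^{m/2}$. Comparing the normalized $\hat W$ with $I$ gives $|\det\hat W|\ge\kappa^{-m}$. By Cramer's rule, $\|\hat P_i\|\le K\kappa^m$. Furthermore,

$$\kappa\le\sum_q\frac{(\operatorname{tr}\bar R^{(q)})^m}{\det\bar R^{(q)}},$$

and the traces have bounded moments of each order. It remains to bound the negative moments of the determinants.

Put $\eta=1/(m+1)$. For a unit vector $v$, the density and variance bounds give

$$\Pr\left(|v^\top s(t)|\le\varepsilon\right)\le K(\varepsilon\rho^{m-1}+\rho^{-2})$$

for every $\rho>0$, by treating $|s(t)|\le\rho$ and $|s(t)|>\rho$ separately. With $\rho=\varepsilon^{-\eta}$, the bound is $K\varepsilon^{2\eta}$. Hence $\mathbb E|v^\top s(t)|^{-\eta}\le K$.

Let the columns of $S$ be $m$ distinct samples. Then $|\det S|$ is the product of the distances from each column to the span of the preceding ones. Successive conditioning gives $\mathbb E|\det S|^{-\eta}\le K$.

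From domain $q$, form $h=\lfloor n_q/m\rfloor$ such matrices $S_1,\dots,S_h$ on disjoint sets of samples. Monotonicity and concavity of $\log\det$ give

$$\det\bar R^{(q)}\ge(h/n_q)^m\prod_{k=1}^h|\det S_k|^{2/h}.$$

Fix $p>0$. For large $T$, we have $2p/h\le\eta$ and $h/n_q\ge1/(2m)$. Independence and Jensen's inequality then yield

$$\mathbb E(\det\bar R^{(q)})^{-p}\le(2m)^{mp}\prod_{k=1}^h\left(\mathbb E|\det S_k|^{-\eta}\right)^{2p/(h\eta)}=O(1).\qquad\square$$
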